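# Exact Bayes limits for subsampled Fourier and Walsh–Hadamard measurements via denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion-based posterior samplers are applied to measurement operators with a fast, fixed singular basis, such as subsampled Fourier and Walsh–Hadamard transforms. Exact formulas for the quality of the posterior, however, have relied on random singular vectors or Gaussian signals. We prove such formulas for the fast transforms themselves, at every noise level. The prior may be any square-integrable field generated from i.i.d. noise by a translation-equivariant map. Under variable-density random Fourier sampling, the mutual information per pixel converges to the value of an explicit minimization over colored Gaussian denoising problems. For almost all parameters, the minimizer also gives the Bayes error, frequency by frequency. Under uniform sampling, with i.i.d. pixels or random sign modulation, the effective noise is white, and both transforms attain the replica prediction for Haar matrices. This answers, for these transforms, the question of whether that prediction is universal. The proof shows that each stage of the fast transform can only increase the information per pixel, and that the increase cannot stop before the predicted value is reached.

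**Keywords:** diffusion priors; linear inverse problems; compressed sensing; mutual information; universality

## 1 Introduction

### 1.1 Motivation: what does an exact posterior sampler achieve?

Consider the linear inverse problem
$$Y=AX+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\lambda^{-1}I),\tag{1}$$
where the prior of $X\in\mathbb R^d$ is described by a diffusion model. Jiao, Li, Cai, Chen and Li (2026) view each singular direction of $A$ as a Gaussian observation with its own signal-to-noise ratio (SNR). From this they derive Posterior-DDIM, a sampler that approaches the posterior as its discretization is refined. Their compressed sensing experiments use half of the rows of a Walsh–Hadamard matrix, and they ask how sampling quality depends on the noise level and on the operator.

This question is unresolved even for an exact sampler. Without an answer, one cannot tell whether a reported error comes from the algorithm or from the measurements. Simulation offers no general remedy, since posterior sampling can be intractable even when denoising is easy (Gupta et al., 2024; Bruna and Han, 2024).

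The replica method predicts an answer when the right singular vectors of $A$ are Haar distributed. A Haar matrix has order $d^2$ random degrees of freedom. A subsampled Fourier or Walsh–Hadamard matrix has at most $d$ random bits and a deterministic singular basis. Li, Fan, Sen and Wu (2022) leave open whether the Bayes-optimal limits are universal across such changes of design.

### 1.2 An overview of our contributions

Write $\mathrm{kl}(\pi\|r)=\pi\log\frac{\pi}{r}+(1-\pi)\log\frac{1-\pi}{1-r}$. We compare two experiments. In the first, direction $a$ is observed at SNR $\lambda$ with probability $\pi_a$ and is otherwise missing. In the second, it is always observed, at the reduced SNR $\lambda r_a$.

- **A bound for every prior and basis (Theorem 1).** The information in the first experiment is at most that in the second plus $\frac12\mathrm{kl}(\pi_a\|r_a)$ per direction.
- **Universality (Theorem 2).** For Fourier and Walsh–Hadamard sampling at rate $\pi$, with i.i.d. pixels or random signs, the information per pixel converges to
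$$\min_{0<r<1}\Big\{\iota(\lambda r)+\tfrac12\mathrm{kl}(\pi\|r)\Big\}.\tag{2}$$
Here $\iota$ is half the integrated denoising error of the prior. No high-temperature condition is needed, and the objective may have several local minima.
- **Variable-density Fourier sampling (Theorem 3).** For dependent pixels and no sign modulation, the optimized bound of Theorem 1 is still asymptotically exact. The effective noise is now colored.

### 1.3 Related work

The replica prediction for rotationally invariant designs is due to Takeda et al. (2006) and Tulino et al. (2013). For Haar matrices with orthonormal rows it takes the form (2); see Reeves (2017, Example 2). Proofs are available for i.i.d. Gaussian matrices (Reeves and Pfister, 2019; Barbier et al., 2019), for certain products with a Gaussian factor (Barbier et al., 2018), and for rotationally invariant designs at high temperature (Li et al., 2022). All of these use randomness of the singular vectors.

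For structured matrices, universality was observed numerically by Donoho and Tanner (2009). It has been proved for message passing algorithms (Dudeja et al., 2023; Wang et al., 2024) and for convex regularized least squares (Dudeja et al., 2024). These results concern particular estimators and do not determine the Bayes limit when those estimators are suboptimal. Tulino et al. (2010) treat Fourier matrices with Gaussian inputs, where the information is a log-determinant. In magnetic resonance imaging, the view of aliasing as noise goes back to Lustig et al. (2007), and Millard et al. (2020) give empirical evidence for a colored Gaussian model.

Our proof adapts several known ideas. Rotating two independent copies to detect Gaussianity is the method of Lieb (1990), Carlen (1991) and Geng and Nair (2014). Tracking a bounded quantity through a recursive transform is central to polar codes (Arıkan, 2009). Averaging influences over a channel parameter, and comparing nested systems, appear in work on Reed–Muller codes (Kudekar et al., 2017; Reeves and Pfister, 2024). Lemma 1 combines the estimation argument of Verdú and Guo (2006) with the direction-wise SNR cap of Posterior-DDIM.

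## 2 Preliminaries

**Priors.** Fix $D\ge1$. The signal is indexed by $\{0,\dots,n-1\}^D$, so $d=n^D$. All limits are taken with $n$ running through powers of two. We assume
$$X(g)=f\big((\xi_{g+h})_{h\in\mathbb Z^D}\big),\qquad \mathbb E X(0)^2<\infty,\tag{3}$$
where the $\xi_g$ are i.i.d. and $f$ is a fixed measurable real function. This covers i.i.d. pixels, stationary Gaussian fields with a spectral density, and diffusion samplers with translation-equivariant networks and finite output variance.

Information is subadditive over disjoint blocks of pixels, so
$$\iota(t)=\lim_{n\to\infty} d^{-1}I(X;\sqrt tX+Z)$$
exists, where $Z$ always denotes independent standard Gaussian noise. These functions are concave and uniformly Lipschitz. Where it exists, $2\iota'(t)$ is the limiting per-pixel error of the data predictor $\mathbb E[X\mid\alpha_\tau X+\sigma_\tau Z]$ at the diffusion time with $\alpha_\tau^2/\sigma_\tau^2=t$.

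**Modes and profiles.** Let $X$ be any square-integrable random vector, with side information $S$. For $T\succeq0$, put
$$\mathcal I(T)=I(X;T^{1/2}X+Z\mid S).$$
Let $\Sigma(T)$ be the random posterior covariance and $\bar\Sigma(T)$ its mean.

*Modes* are mutually orthogonal subspaces $a$, with projections $P_a$ and dimensions $m_a$. A *profile* $t=(t_a)$ is identified with $\sum_at_aP_a$. We write $\Sigma_{ab}=P_a\Sigma P_b$ and $e_a(t)=\operatorname{tr}\bar\Sigma_{aa}(t)/m_a$. A Walsh–Hadamard mode is spanned by one row of the Sylvester matrix. A Fourier mode is spanned by the sine and cosine at one pair of frequencies $\pm\omega\in\mathbb T^D=(\mathbb R/\mathbb Z)^D$.

**Information and estimation.** The gradient of $\mathcal I$ is $\frac12\bar\Sigma$ (Guo et al., 2005; Palomar and Verdú, 2006). For bounded $X$ its Hessian is $-\frac12\mathbb E[\Sigma\otimes\Sigma]$ (Payaró and Palomar, 2009; Reeves et al., 2018). Thus
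$$\partial_a\mathcal I=\tfrac12m_ae_a,\qquad \partial_a\partial_b\mathcal I=-\tfrac12\mathbb E\|\Sigma_{ab}\|_F^2.\tag{4}$$
We use the second identity only for bounded signals.

Additional observations reduce $\bar\Sigma$ in the positive semidefinite order. Hence $\mathcal I$ is *submodular* in the profile:
$$\mathcal I(t\wedge t')+\mathcal I(t\vee t')\le\mathcal I(t)+\mathcal I(t').$$
For $h\ge0$, processing the additional observation linearly gives
$$e_a(t+h)\le\frac{e_a(t)}{1+h_ae_a(t)}.\tag{5}$$
Applying (5) along the segment from $t$ to $t+h$ and integrating, we get
$$-\sum_a\frac{m_a}2\log\big(1-h_ae_a(t+h)\big)\le\mathcal I(t+h)-\mathcal I(t)\le\sum_a\frac{m_a}2\log\big(1+h_ae_a(t)\big).\tag{6}$$
In particular, $t_a\mapsto\exp(2\mathcal I(t)/m_a)$ lies below its tangents and is concave. This is a conditional form of the inequality of Costa (1985).

Finally, for jointly distributed vectors $U,U'$,
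$$\big|I(U;U+Z\mid S)-I(U';U'+Z\mid S)\big|\le\|U-U'\|_{L^2}\max\{\|U\|_{L^2},\|U'\|_{L^2}\}.\tag{7}$$
Indeed, along $U_u=(1-u)U+uU'$ the gradient formula gives the derivative $\mathbb E\operatorname{tr}\operatorname{Cov}(U_u,U'-U\mid U_u+Z,S)$. Cauchy–Schwarz then yields (7).

**Random subsampling.** Mode $a$ is measured when $\chi_a=1$, where the $\chi_a\sim\mathrm{Bernoulli}(\pi_a)$ are independent of each other and of the signal. The operator $A$ is known and has orthonormal rows spanning the measured modes. Define
$$\mathsf I_d=\frac1dI(X;Y\mid A)=\frac1d\mathbb E\,\mathcal I(\lambda\chi),\qquad \mathsf V_d=\frac1d\min_{0<r_a<1}\Big\{\mathcal I(\lambda r)+\frac12\sum_am_a\mathrm{kl}(\pi_a\|r_a)\Big\}.\tag{8}$$
*Sign modulation* means that the pixels are first multiplied by known, independent, uniform signs. We then take the modulated image as the signal and the signs as side information.

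## 3 Main results

### 3.1 Motivation: replacing one direction at a time

Suppose that, given all other data, a coefficient is Gaussian with variance $v$. Measuring it with probability $\pi$ yields information $\frac\pi2\log(1+\lambda v)$. Jensen's inequality and its equality case give
$$\pi\log(1+\lambda v)=\min_{0<r<1}\big\{\log(1+\lambda rv)+\mathrm{kl}(\pi\|r)\big\}.\tag{9}$$
A random measurement can therefore be exchanged for a weaker deterministic one and a penalty. For non-Gaussian signals, one inequality survives.

**Theorem 1.** *For every square-integrable $X$, every family of modes, all $\lambda_a>0$ and all $\pi_a,r_a\in(0,1)$,*
$$\mathbb E\,\mathcal I\big((\lambda_a\chi_a)_a\big)\le\mathcal I\big((\lambda_ar_a)_a\big)+\frac12\sum_am_a\mathrm{kl}(\pi_a\|r_a).$$
*In particular, $\mathsf I_d\le\mathsf V_d$.*

### 3.2 Mechanism: repeated doubling

A *system* consists of a bounded random vector in some $\mathbb R^d$ with side information, a family of modes that need not span $\mathbb R^d$, and a partition of the modes into *cells*. The modes in a cell $c$ share one sampling bit, of mean $\pi_c$. We define $\mathsf I$ and $\mathsf V$ for a system as in (8), with one bit per cell and one variable $r_a$ per mode.

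A system is *admissible*, with constants $\kappa$ and $L$, if the following hold.

- **(A1)** Each cell has dimension at most $L$ and $\pi_c\in[\kappa,1-\kappa]$. Each mode satisfies $\mathbb E\|P_aX\|^8\le L$.
- **(A2)** For every profile, $\bar\Sigma_{aa}=e_aP_a$, and $\bar\Sigma_{ab}=0$ for $a\ne b$.

Condition (A2) concerns only the mean of the posterior covariance. In our applications it follows from translation invariance.

A *double* of a system consists of two independent copies of the signal and side information. Each mode $a$ has two children
$$a^\pm=\{(x,\pm R_ax):x\in a\},$$
where $R_a$ is an orthogonal map of $a$. Each cell $c$ has children $c^\pm=\{a^\pm:a\in c\}$, which are sampled independently with probability $\pi_c$. A stage of the fast Walsh–Hadamard transform is a doubling with $R_a=I$. In the fast Fourier transform, $R_a$ is a rotation.

**Proposition 1.** *Let $\mathcal S_0,\dots,\mathcal S_J$ be admissible with the same constants, each a double of the preceding one. Then, with $C=C(\kappa,L,\lambda)$,*
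$$\mathsf I(\mathcal S_J)\ge\mathsf V(\mathcal S_0)-CJ^{-1/36}.$$

Theorem 1 and Proposition 1 are proved in Appendix A.

### 3.3 Theoretical guarantees: exact information and Bayes error

We begin with the case in which the effective noise is white.

**Theorem 2.** *Assume (3). Sample the Fourier or Walsh–Hadamard modes with a common probability $\pi\in(0,1)$. Suppose that the pixels are i.i.d., or that sign modulation is used. Then for every $\lambda>0$:*

*(a) $\mathsf I_d$ converges to (2).*

*(b) For all but countably many $\pi$, the minimizer $r_\star$ in (2) is unique. Whenever it is unique,*
$$\frac1d\mathbb E\big\|X-\mathbb E[X\mid Y,A]\big\|^2\longrightarrow2\iota'(\lambda r_\star)=\frac{\pi-r_\star}{\lambda r_\star(1-r_\star)}.$$

Thus the inverse problem has the same Bayes error as denoising at one diffusion time, and the denoising error curve identifies that time. The average of $\ell$ independent posterior samples has $1+1/\ell$ times the Bayes error. This gives the asymptotic error of both the single-sample and the averaged output of any exact posterior sampler.

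For general priors and sampling densities, the effective SNR depends on the frequency.

**Theorem 3.** *Assume (3). Sample the Fourier mode $\pm\omega$ with probability $\pi(\omega)$, where $\pi:\mathbb T^D\to(0,1)$ is continuous and even. Then for every $\lambda>0$:*

*(a) $\mathsf I_d$ and $\mathsf V_d$ converge to the same limit.*

*(b) Let $\mathsf I_\infty(\rho,\lambda)$ be this limit for the density $\pi+\rho$, and suppose both partial derivatives exist at $(0,\lambda)$. Then any minimizers $r$ in (8) satisfy*
$$\frac1d\sum_a\Big|\mathbb E\big\|P_a(X-\mathbb E[X\mid Y,A])\big\|^2-m_ae_a(\lambda r)\Big|\to0,\qquad e_a(\lambda r)=\frac{\pi_a-r_a}{\lambda r_a(1-r_a)}.$$

The function $\mathsf I_\infty$ is concave in $\rho$ by submodularity, and concave in $\lambda$ because errors decrease with SNR. Both derivatives therefore exist at almost every $(\rho,\lambda)$. Theorems 2 and 3 are proved in Appendix C.

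**Remark 1.** For bounded i.i.d. pixels and Walsh–Hadamard sampling, Proposition 1 applies directly, with $\mathcal S_0$ a single centered pixel. The error in Theorem 2(a) is then $O((\log d)^{-1/36})$.

**Remark 2.** Theorem 2(a) also holds, per real dimension, for the complex Fourier transform of i.i.d. circularly symmetric entries, such as complex Bernoulli–Gaussian ones. Truncate using (7), and start from $\mathcal S_0$ on $\mathbb C=\mathbb R^2$. Condition (A2) holds because $\bar\Sigma$ commutes with translations and with multiplication by $\mathrm i$.

## 4 Discussion

For the priors and transforms considered here, Gaussian denoising determines the information in a randomly subsampled signal and, for almost all parameters, its Bayes error. The recursion of the fast transform takes the place of random singular vectors.

The results describe the posterior and do not bound the running time of any sampler. The proof uses side lengths that are powers of two and independently sampled modes. Prime lengths and deterministic sampling patterns are not covered, nor is Walsh–Hadamard sampling of dependent pixels without signs. The convergence rate is probably far from optimal.

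## Appendix A. Proof of Theorem 1 and Proposition 1

By rescaling the signal in each mode, we set all SNRs $\lambda_a$ to one. Constants $C$ depend only on $\kappa$ and $L$.

**Step 1. Construct an interpolating potential.** For a profile with entries in $[0,1]$, let
$$\Psi(t)=\mathcal I(t)+\frac12\sum_{a:\,0<t_a<1}m_a\mathrm{kl}(\pi_a\|t_a).$$
This is submodular, since the penalty is a sum of functions of single coordinates.

A *state* $s$ assigns to each cell one of three ordered symbols $0<*<1$. A profile is *feasible* for $s$ if its entries on each cell are, respectively, all $0$, all in $(0,1)$, or all $1$. Let $\Phi(s)$ be the minimum of $\Psi$ over feasible profiles. It is attained because the penalty diverges at the ends of $(0,1)$.

If $t,t'$ are feasible for $s,s'$, then $t\wedge t'$ and $t\vee t'$ are feasible for $s\wedge s'$ and $s\vee s'$. As in Topkis (1978), this has three consequences:

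- $\Phi$ is submodular.
- The minimizers for $s$ form a compact lattice, so there is a smallest one, $t^s$.
- If $s\le s'$, then $t^s\wedge t^{s'}$ is a minimizer for $s$, and hence $t^s\le t^{s'}$.

Write $s^{c,x}$ for $s$ with cell $c$ reset to $x$. Define
$$\Gamma_c=\Phi(s^{c,*})-\pi_c\Phi(s^{c,1})-(1-\pi_c)\Phi(s^{c,0}),\qquad M_c=\big\|t^{s^{c,1}}-t^{s^{c,0}}\big\|_1.$$

**Step 2. Prove Theorem 1.** Step 1 needs neither boundedness nor admissibility. Let each cell be a single mode, and fix a mode $a$ and the states of the others. Let $\phi(z)$ be the minimum of $\Psi$ over the other coordinates when $t_a=z$, omitting the penalty of $a$.

By (6), $\exp(2\phi/m_a)$ is an infimum of concave functions and hence concave. Together with Jensen's inequality, this gives
$$\phi(r)\ge\frac{m_a}2\log\Big(re^{2\phi(1)/m_a}+(1-r)e^{2\phi(0)/m_a}\Big)\ge\pi_a\phi(1)+(1-\pi_a)\phi(0)-\frac{m_a}2\mathrm{kl}(\pi_a\|r).$$
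Thus $\Gamma_a\ge0$. Replacing the symbols $*$ by the bits $\chi_a$ one at a time yields $\mathbb E\Phi(\chi)\le\Phi(*,\dots,*)$, which is Theorem 1.

**Step 3. Compare a system with its double.** We need two lemmas, proved in Appendix B.

**Lemma 1.** *Suppose $\bar\Sigma_{aa}(t)=e_a(t)P_a$ for all modes and profiles. Let $\mathcal I^{(k)}$ be the information function of $k$ independent copies. Let $T=\bigoplus_aT_a$, where $T_a\succeq0$ acts on the $k$ copies of $a$. Let $t_a(u)$, $0<u\le1$, be the quantile function of the eigenvalues of $T_a$. Then*
$$\mathcal I^{(k)}(T)\ge k\int_0^1\mathcal I(t(u))\,du.$$

We mark quantities of a double with a tilde, and write its profiles and states as pairs. Lemma 1 with $k=2$ gives
$$\widetilde\Psi(t^+,t^-)\ge\Psi(t^+\wedge t^-)+\Psi(t^+\vee t^-),\tag{10}$$
with equality when $t^+=t^-$. Hence $\widetilde\Phi(s,s)=2\Phi(s)$, and the smallest minimizer for $(s,s)$ is $(t^s,t^s)$.

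Fix the states of all cells of the double other than $c^\pm$. Displaying only the states of these two, put
$$\Delta_c=\widetilde\Phi(1,0)+\widetilde\Phi(0,1)-\widetilde\Phi(0,0)-\widetilde\Phi(1,1)\ge0.$$

**Lemma 2.** *Let the original system be admissible and in state $s$. Suppose that for each $c'\ne c$, both children of $c'$ have state $s_{c'}$. Then $\Gamma_c\le CM_c^{1/2}\Delta_c^{1/9}$.*

We also record that $0\le\Phi\le Cd$, and that changing one cell changes $\Phi$ by at most $C$. For the second claim, reset a minimizer on that cell to $0$, $\pi_c$ or $1$. None of these values is penalized, and (4) bounds the change in $\mathcal I$.

**Step 4. Find a doubling with small gain.** Give the cells independent states with probabilities
$$p_*=1-\alpha,\qquad p_1=\alpha\pi_c+\rho,\qquad p_0=\alpha(1-\pi_c)-\rho.$$
Let $F_j(\alpha,\rho)$ be $\mathbb E\Phi$ for $\mathcal S_j$, divided by the ambient dimension. Then $F_j(1,0)=\mathsf I(\mathcal S_j)$. By Step 3, $F_j(0,0)=\mathsf V(\mathcal S_0)$ for every $j$.

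Let $d$ be the dimension of $\mathcal S_j$. In its double, independently for each $c$, give the children independent states with probability $\theta$ and a common state otherwise. Let $G(\theta)=\mathbb E\widetilde\Phi/(2d)$, so that $G(0)=F_j$ and $G(1)=F_{j+1}$. Differentiating one pair at a time gives
$$G'(\theta)=\frac1{2d}\sum_c\sum_{x<y}p_xp_y\,\mathbb E\big[\widetilde\Phi(x,y)+\widetilde\Phi(y,x)-\widetilde\Phi(x,x)-\widetilde\Phi(y,y)\big].\tag{11}$$
Every bracket is nonnegative by submodularity. Therefore $F_j\le F_{j+1}$.

We may assume $J\ge4$. Fix $\epsilon\in(0,1)$, and let $\operatorname{Av}$ denote the uniform average over $(\alpha,\rho)\in[\epsilon,1]\times[0,\kappa\epsilon/2]$. Since the $F_j$ are bounded, some $j<J$ satisfies $\operatorname{Av}(F_{j+1}-F_j)\le C/J$. Fix this $j$ and set $K(\theta)=d^{-1}\sum_c\mathbb E\Delta_c$. On the averaging region $p_0,p_1\ge\kappa\epsilon/2$, so (11) gives
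$$\int_0^1\operatorname{Av}K(\theta)\,d\theta\le\frac C{\epsilon^2J}.\tag{12}$$

**Step 5. Pass to independent copies.** Lemma 2 applies at $\theta=0$, so we must control the variation of $K$.

Let $\nabla_c$ be the difference between setting both children of $c$ to $1$ and setting both to $0$. For $c\ne c'$, put $W_{cc'}=-\nabla_c\nabla_{c'}\widetilde\Phi\ge0$. Let $\mathbf x,\mathbf y$ be pairs of states for the children of $c,c'$. By submodularity,
$$\widetilde\Phi(\mathbf x,\mathbf 0)+\widetilde\Phi(\mathbf 0,\mathbf y)-\widetilde\Phi(\mathbf x,\mathbf y)-\widetilde\Phi(\mathbf 0,\mathbf 0)\in[0,W_{cc'}].$$
Every mixed difference in $(\mathbf x,\mathbf y)$ is an alternating sum of four such terms, so its absolute value is at most $2W_{cc'}$. Changing the children of $c'$ therefore changes $\Delta_c$ by at most $4W_{cc'}$. It follows that
$$|K'(\theta)|\le\frac4d\sum_{c\ne c'}\mathbb EW_{cc'}.$$

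Now consider $H=\sum_c\mathbb E\nabla_c\widetilde\Phi$, which satisfies $|H|\le Cd$. Increasing $\rho$ moves probability from state $0$ to state $1$. In $\partial_\rho\mathbb E\nabla_c\widetilde\Phi$, the case where the children of $c'$ share a state contributes $-(1-\theta)\mathbb EW_{cc'}$. The independent case contributes a nonpositive amount, again by submodularity. Thus
$$-\partial_\rho H\ge(1-\theta)\sum_{c\ne c'}\mathbb EW_{cc'}.$$
Integrating over $\rho$ gives $\operatorname{Av}|K'(\theta)|\le C/\epsilon$ for $\theta\le1/2$. Comparing $K(0)$ with the mean of $K$ on $[0,J^{-1/2}]$ and using (12), we obtain
$$\operatorname{Av}K(0)\le C\epsilon^{-2}J^{-1/2}.\tag{13}$$

**Step 6. Combine the estimates.** By monotonicity of the smallest minimizer, $\partial_\rho\mathbb E\|t^s\|_1=\sum_c\mathbb EM_c$. Since $0\le\|t^s\|_1\le d$,
$$\operatorname{Av}\frac1d\sum_c\mathbb EM_c\le C/\epsilon.$$
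Also $-\partial_\alpha F_j=d^{-1}\sum_c\mathbb E\Gamma_c$. Lemma 2, (13) and Hölder's inequality now give
$$\operatorname{Av}(-\partial_\alpha F_j)\le C\epsilon^{-1/2}\big(\epsilon^{-2}J^{-1/2}\big)^{1/9}\le C\epsilon^{-1}J^{-1/18}.$$
The function $F_j$ is $C$-Lipschitz in the state probabilities. Hence
$$\mathsf V(\mathcal S_0)-\mathsf I(\mathcal S_J)\le F_j(0,0)-F_j(1,0)\le C\epsilon+C\epsilon^{-1}J^{-1/18}.$$
Taking $\epsilon=J^{-1/36}$ proves Proposition 1. ∎

## Appendix B. Proof of auxiliary lemmas and facts

### B.1 Proof of Lemma 1

The quantile profile takes values $t^1\le\dots\le t^q$ on intervals $(u_{i-1},u_i]$, where $u_0=0$ and $u_q=1$. Put $t^0=0$. Let $T\wedge t$ be obtained by capping the eigenvalues of each $T_a$ at $t_a$.

Move $t$ linearly from $t^{i-1}$ to $t^i$. If $t_a$ changes, then the eigenvalues of $T_a\wedge t_a$ that change occupy a subspace of dimension $(1-u_{i-1})km_a$. Observing with $T\wedge t$ is less informative than observing every copy with profile $t$. The mean error on that subspace is therefore at least $e_a(t)$ per dimension. The gradient formula gives
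$$\mathcal I^{(k)}(T\wedge t^i)-\mathcal I^{(k)}(T\wedge t^{i-1})\ge k(1-u_{i-1})\big(\mathcal I(t^i)-\mathcal I(t^{i-1})\big).$$
Summation by parts completes the proof. ∎

### B.2 A continuity estimate

Under (A1), profiles $t\le t'$ satisfy
$$\big|\mathbb E\|\Sigma_{ab}(t')\|_F^2-\mathbb E\|\Sigma_{ab}(t)\|_F^2\big|\le C\|t'-t\|_1^{1/2}.\tag{14}$$

To see this, draw four conditionally independent posterior samples $x^1,\dots,x^4$. Then $\mathbb E\|\Sigma_{ab}\|_F^2=\mathbb E\psi$, where
$$\psi=\tfrac14\langle x^1-x^2,P_a(x^3-x^4)\rangle\langle x^1-x^2,P_b(x^3-x^4)\rangle.$$
Each sample has the law of $X$, so $\mathbb E\psi^2\le C$ at either profile. By convexity of relative entropy, the laws $Q',Q$ of the four samples at $t',t$ satisfy
$$\mathsf{KL}(Q'\|Q)\le4\big(\mathcal I(t')-\mathcal I(t)\big)\le C\|t'-t\|_1.$$
Cauchy–Schwarz and $\int(\sqrt{dQ'}-\sqrt{dQ})^2\le\mathsf{KL}(Q'\|Q)$ give (14).

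### B.3 Proof of Lemma 2

Write $\Delta=\Delta_c$, $M=M_c\ge1$ and $s^x=s^{c,x}$. Since $\Gamma_c\le C$ and $\min\{1,x\}\le x^{1/3}$, it suffices to show that for $\Delta\le1$,
$$\Gamma_c\le C\eta,\qquad\eta:=M^{3/2}\Delta^{1/3}.$$

**Decompose $\Delta$.** Let $(t^+,t^-)$ be the smallest minimizer of the double for $(s^1,s^0)$. By monotonicity and Step 3, both $t^\pm$ lie between $t^{s^0}$ and $t^{s^1}$. Put
$$h=|t^+-t^-|,\qquad t(u)=t^+\wedge t^-+uh.$$
Then $\|h\|_1\le M$, and $h_a=1$ for $a\in c$. The profiles $t(0)$ and $t(1)$ are feasible for $s^0$ and $s^1$.

For each mode $a$, let $a^\uparrow$ be a child with the larger value in $(t^+,t^-)$, and let $a^\downarrow$ be the other child. Let $\varphi(u,v)$ be the information of the double when each $a^\uparrow$ has value $t_a(u)$ and each $a^\downarrow$ has value $t_a(v)$.

When $u=v$, the two copies are observed independently, and either child has mean error $e_a(t(u))$. Thus $\varphi(0,0)=2\mathcal I(t(0))$ and $(\partial_1\varphi)(u,u)=\frac d{du}\mathcal I(t(u))$. By (4),
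$$\mathcal R:=\varphi(1,0)-\mathcal I(t(0))-\mathcal I(t(1))=\frac12\iint_{0\le v\le u\le1}\sum_{a,b}h_ah_b\,\mathbb E\big\|\widetilde\Sigma_{a^\uparrow b^\downarrow}(u,v)\big\|_F^2\,dv\,du.\tag{15}$$
We have $\widetilde\Phi(s^1,s^0)=\Psi(t(0))+\Psi(t(1))+\mathcal R$. Also, (10) gives $\widetilde\Phi(s^0,s^1)\ge\Phi(s^0)+\Phi(s^1)$. Therefore
$$\Delta\ge\big[\Psi(t(0))-\Phi(s^0)\big]+\big[\Psi(t(1))-\Phi(s^1)\big]+\mathcal R,\tag{16}$$
and all three terms are nonnegative.

**Control the fluctuations of the posterior covariance.** At $v=u$, the matrix $\widetilde\Sigma$ is the direct sum of independent copies $\Sigma^1,\Sigma^2$ of $\Sigma(t(u))$. In the natural coordinates on the children, its block in (15) equals
$$\tfrac12\big(\Sigma^1_{ab}\pm R_a^\top\Sigma^2_{ab}R_b\big).$$
The mean squared norm of this block is at least its variance, which is $\frac12\mathbb E\|\Sigma_{ab}-\bar\Sigma_{ab}\|_F^2$.

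Fix $a\in c$ and set
$$V_a(u)=\sum_bh_b\,\mathbb E\big\|\Sigma_{ab}(t(u))-\bar\Sigma_{ab}(t(u))\big\|_F^2\le CM.$$
For $w\in(0,1]$, keep in (15) only this $a$ and the region $w\le u\le1$, $u-w\le v\le u$. Applying (14) in the double, and then (16), gives
$$\Delta\ge\frac w2\int_w^1\Big(\tfrac12V_a(u)-CM\sqrt{Mw}\Big)du.$$
Take $w=\Delta^{2/3}$, or let $w\downarrow0$ if $\Delta=0$. Using $V_a\le CM$ on $[0,w]$, we conclude that
$$\int_0^1V_a(u)\,du\le C\eta.\tag{17}$$

**Deduce a Gaussian response.** By (4), (A2) and $h_a=1$,
$$\frac d{du}e_a(t(u))=-e_a(t(u))^2-\frac{V_a(u)}{m_a}.$$
Let $v_a=e_a(t(0))\le C$. The function $v_a/(1+uv_a)$ solves this equation without its last term, and it dominates $e_a(t(u))$ by (5). Their difference therefore has derivative at most $V_a$. By (17),
$$e_a(t(1))\ge\frac{v_a}{1+v_a}-C\eta,\qquad\text{so}\qquad-\log\big(1-e_a(t(1))\big)\ge\log(1+v_a)-C\eta.\tag{18}$$

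**Bound $\Gamma_c$.** Put $\Lambda=\sum_{a\in c}\frac{m_a}2\log(1+v_a)$. Resetting $t(1)$ to zero on $c$ produces a profile feasible for $s^0$. The lower bound in (6), with (16) and (18), gives
$$\Phi(s^1)\ge\Phi(s^0)+\Lambda-C\eta.$$
Resetting $t(0)$ on $c$ to the minimizers of (9) for $v=v_a$ produces a profile feasible for $s^*$. The upper bound in (6), with (16), gives
$$\Phi(s^*)\le\Phi(s^0)+\Delta+\pi_c\Lambda.$$
These two inequalities imply $\Gamma_c\le C\eta$. ∎

## Appendix C. Extension to stationary priors

Subtract the mean of $X$ and rescale so that $\lambda=1$.

By martingale convergence and truncation, $f$ is an $L^2$ limit of bounded centered functions of finitely many coordinates. By (7), such an approximation changes $\mathcal I(T)/d$ arbitrarily little, uniformly in $d$ and in $0\preceq T\preceq I$. In Sections C.1 and C.2 we therefore assume that $f$ has this form.

We also use that *tying bits reduces information*. Give a group of modes independent bits of mean $p$, and hold the other bits fixed. By submodularity, the expected information is concave in $p$. It thus lies above its chord, which is the expected information when the group shares one bit.

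### C.1 Proof of Theorem 3(a)

The argument below allows sign modulation. By Theorem 1, it suffices to prove
$$\liminf\mathsf I_d\ge\limsup\mathsf V_d.\tag{19}$$

**Step 1. Discretize the density.** On densities with values in $[\kappa,1-\kappa]$, both $\mathsf I_d$ and $\mathsf V_d$ are Lipschitz in the supremum norm, uniformly in $d$. For $\mathsf I_d$ this follows from (4). For $\mathsf V_d$ it follows from its boundedness and
$$|\mathrm{kl}(\pi\|r)-\mathrm{kl}(\pi'\|r)|\le C_\kappa|\pi-\pi'|\big(1+\mathrm{kl}(\pi\|r)\big).$$
We may thus assume that $\pi$ is constant on each set of a finite partition $(B_i)$ of $\mathbb T^D$ into symmetric sets with null boundaries. Let $\Pi_i$ be the Fourier projection onto $B_i$.

**Step 2. Tie the bits.** Fix powers of two $N$ and $4\le k_0<k$, and take $n$ divisible by $kN$. Write frequencies as $\omega=(b_1,\dots,b_D)/n$. Discard the measurements with $2b_1\equiv0\pmod{k_0}$. Among the rest, give one common bit $\chi_{i,\beta}$ to all $\omega\in B_i$ with $b_1\equiv\pm\beta\pmod k$. Both operations reduce $\mathsf I_d$.

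The measured projection is now
$$T=\sum_{i,\beta}\chi_{i,\beta}\Pi'_\beta\Pi_i,$$
where $\Pi'_\beta$ projects onto the frequencies with $b_1\equiv\pm\beta\pmod k$. Each $\Pi'_\beta$ is a polynomial in the cyclic translation $\mathcal T$ by $(n/k,0,\dots,0)$.

**Step 3. Cut the signal into blocks.** Partition the image into cubes of side $N$. On each cube, apply $f$ to the periodic extension of that cube's noise variables, and then apply the signs if present. The resulting signal $X^N$ has i.i.d. blocks. Each block is cyclically stationary jointly with its side information.

The signal $X^N$ agrees with $X$ except on an $O(1/N)$ fraction of pixels. Its range of dependence is bounded, so its covariance has operator norm bounded uniformly in $N$ and $n$.

Let $\Pi_i^N$ apply the size-$N$ Fourier projection onto $B_i$ within every block. Then
$$\lim_{N\to\infty}\limsup_{n\to\infty}d^{-1}\|\Pi_i-\Pi_i^N\|_F^2=0.$$
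To check this, approximate $\mathbf 1_{B_i}$ in $L^2$ by an even trigonometric polynomial. The two resulting convolutions have identical rows away from block boundaries. The normalized squared approximation errors are Riemann sums, which converge to the squared $L^2$ error.

Define $T^N$ by replacing $\Pi_i$ with $\Pi_i^N$. It is a projection, because $\Pi_i^N$ commutes with $\mathcal T$. For every choice of bits,
$$\|TX-T^NX^N\|\le\sum_i\|\Pi_iX-\Pi_i^NX^N\|.$$
By (7), the replacement changes the information per pixel by at most $\delta_N+o(1)$ as $n\to\infty$. Here $\delta_N\to0$, and $\delta_N$ does not depend on $k_0$ or $k$.

**Step 4. Identify a chain of doubles.** The new model splits over the orbits of $\mathcal T$ on blocks. Each orbit is a copy of one system $\mathcal F_k$, which consists of $k$ independent blocks and is indexed by $\mathbb Z_N^D\times\mathbb Z_k$. Its modes are the frequency pairs $\pm(\omega,\beta)$ with $2\beta\not\equiv0\pmod{k_0}$. Its cells are indexed by $(i,\pm\beta)$.

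Cells have dimension at most $2N^D$. Each coefficient is a sum of $k$ independent centered terms bounded by $C_N/\sqrt k$. Hence (A1) holds uniformly in $k$. For any profile, $\bar\Sigma$ is real, symmetric and invariant under translations of $\mathbb Z_N^D\times\mathbb Z_k$. It is therefore a Fourier multiplier with an even symbol, which gives (A2).

Split the blocks of $\mathcal F_{2k}$ into even and odd indices. On the even blocks, a character with frequency $\beta$ or $\beta+k$ restricts to the character of frequency $\beta$ modulo $k$. On the odd blocks, it restricts to the same character multiplied by $+\zeta^\beta$ or $-\zeta^\beta$, where $\zeta$ is the standard primitive $2k$-th root of unity. Multiplication by $\zeta^\beta$ rotates the two-dimensional real mode. Thus $\mathcal F_{2k}$ is a double of $\mathcal F_k$.

Applying Proposition 1 and letting $k\to\infty$ gives
$$\liminf_{n\to\infty}\mathsf I_d\ge\mathsf V(\mathcal F_{k_0})-\delta_N.\tag{20}$$

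**Step 5. Return to one block.** Let $\mathsf V_N^{\rm per}$ be the variational value (8) for one periodic block with its Fourier modes. Take an optimal profile for $\mathcal F_{k_0}$, and restore each discarded frequency at SNR $\pi(\omega)$. This adds no penalty, and it adds at most $C/k_0$ information per pixel.

The resulting operator is a direct sum over the Fourier modes of one block, so Lemma 1 applies. Its penalty equals $k_0$ times the average penalty of the quantile profiles. Hence
$$\mathsf V(\mathcal F_{k_0})\ge\mathsf V_N^{\rm per}-C/k_0.$$
By (7), $|\mathsf V_N^{\rm per}-\mathsf V_{N^D}|\to0$. Letting $k_0\to\infty$ and then $N\to\infty$ in (20) proves (19). ∎

### C.2 Proof of Theorem 2(a)

Theorem 1 with a constant profile gives the upper bound (2) for both transforms.

For Fourier sampling, Section C.1 gives $\liminf\mathsf I_d\ge\limsup_N\mathsf V_N^{\rm per}$. The same holds for Walsh–Hadamard sampling, as follows. Factor the transform into one across blocks and one within blocks. Tie all bits with the same across-block index, and replace $X$ by $X^N$.

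Each cell is then the whole block space tensored with one Walsh vector. We may choose its modes to be the block's Fourier modes tensored with that vector. These systems form a chain of doubles, with $R_a=I$, starting from one block. Condition (A1) holds as before. Condition (A2) follows from invariance under cyclic shifts within blocks and dyadic translations of the block index. Proposition 1 and (7) give the claim.

Now observe one periodic block in white noise. For i.i.d. pixels, $\bar\Sigma$ is a multiple of the identity. The same is true under sign modulation: averaging over the signs removes the off-diagonal entries, and stationarity makes the diagonal constant. Lemma 1, with $k=1$ and the whole space as a single mode, then shows that a constant profile attains $\mathsf V_N^{\rm per}$. By (7), $\mathsf V_N^{\rm per}$ converges to (2). ∎

### C.3 Proof of Theorems 2(b) and 3(b)

**Step 1. Choose the profiles.** For Theorem 3, let $r$ minimize (8). The first-order condition is the stated formula for $e_a(r)$, and it implies $r_a\le\pi_a$.

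For Theorem 2, let $r$ be the constant profile $r_\star$. At this interior minimum, the concave function $\iota$ is touched from below by a smooth function. It is therefore differentiable there, with the stated derivative, and $r_\star\le\pi$.

Up to a smooth function of $\pi$, (2) is a minimum of affine functions of $\pi$ whose slopes determine $r$. Non-uniqueness of the minimizer thus produces a corner of a concave function, which happens for at most countably many $\pi$. When $r_\star$ is unique, the envelope theorem applied to $\min_t\{\iota(t)+\frac12\mathrm{kl}(\pi\|t/\lambda)\}$ gives differentiability in $\pi$ and $\lambda$.

In both settings, then, the limit has both partial derivatives, and Theorem 1 is tight at $r$ up to $o(d)$.

**Step 2. Match the gradients.** Write $\langle x\rangle=d^{-1}\sum_am_ax_a$. Let $\bar e_a(z)$ be the mean error per dimension in mode $a$ when its SNR is set to $z$ and the other bits remain random. Put
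$$v_a=\bar e_a(0),\qquad w_a=\bar e_a(1),\qquad g_a=\int_0^1\bar e_a(z)\,dz,\qquad v_a^\star=\frac{\pi_a-r_a}{r_a(1-\pi_a)}.$$
The left side of Theorem 1 has derivatives $m_ag_a/2$ in $\pi_a$ and $m_a\pi_aw_a/2$ in $\lambda_a$. With the denoising profile $(\lambda_ar_a)$ held fixed, the right side has derivatives of the same form, with
$$g_a^\star=\log(1+v_a^\star),\qquad w_a^\star=\frac{v_a^\star}{1+v_a^\star}.$$

Each $g_a$ is nonincreasing in every sampling probability. Hence, for $|h_a|\le1$ and small $\rho>0$,
$$\rho\langle gh\rangle-\rho\big\langle g(\pi-\rho)-g(\pi+\rho)\big\rangle\le2\big[\mathsf I_d(\pi+\rho h)-\mathsf I_d(\pi)\big]\le\rho\langle g^\star h\rangle+C\rho^2+o(1).$$
The upper bound uses Theorem 1, which holds for arbitrary probabilities, and its tightness at $\pi$.

By concavity and differentiability of the limit, $\langle g(\pi-\rho)-g(\pi+\rho)\rangle$ vanishes as $d\to\infty$ and then $\rho\to0$. Taking $h=\operatorname{sign}(g-g^\star)$ gives $\langle|g-g^\star|\rangle\to0$.

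Apply the same argument to the SNRs $\lambda_a=1+\rho h_a$. Here $w_a$ is nonincreasing in every SNR, and the second-order remainder is uniform because $r_a\le1-\kappa$. We obtain $\langle|w-w^\star|\rangle\to0$.

**Step 3. Recover the error in unmeasured modes.** Choose $a$ at random with probability $m_a/d$. The variables $\|P_aX\|^2$ are uniformly integrable. Indeed, the bounded finite-range approximations of $X$ have coefficients with bounded fourth moments, and Parseval's identity controls the remainder.

Thus $v_a$ is tight. Since $w_a\le v_a/(1+v_a)$ by (5), so is $1/(1-w_a)$. Step 2 now implies $g_a+\log(1-w_a)\to0$ in probability.

By Jensen's inequality, (5) also holds for the averaged errors, so
$$\bar e_a(z)\ge\frac{w_a}{1-(1-z)w_a}.$$
The integral of the difference over $[0,1]$ is $g_a+\log(1-w_a)$. Since $\bar e_a$ is nonincreasing, for every $z\in(0,1]$,
$$0\le v_a-\frac{w_a}{1-w_a}\le\big[v_a-\bar e_a(z)\big]+\frac{g_a+\log(1-w_a)}z.\tag{21}$$

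The quantity $m_a[v_a-\bar e_a(z)]$ is the mean squared change in the posterior mean of $P_aX$. It is caused by an observation carrying information at most $z\mathbb E\|P_aX\|^2/2$. Truncation at radius $B$ and Pinsker's inequality bound it by
$$2B^2z\,\mathbb E\|P_aX\|^2+2\,\mathbb E\big[\|P_aX\|^2\mathbf 1\{\|P_aX\|>B\}\big].$$
Let $d\to\infty$, then $z\to0$, then $B\to\infty$ in (21). We obtain $v_a-v_a^\star\to0$ in probability.

The Bayes error per dimension in mode $a$ is $\pi_aw_a+(1-\pi_a)v_a$. Its difference from
$$\pi_aw_a^\star+(1-\pi_a)v_a^\star=\frac{\pi_a-r_a}{r_a(1-r_a)}$$
therefore tends to zero in probability. Both quantities are uniformly integrable, since the second is either $e_a(r)$ or a constant. The convergence thus holds in $L^1$, which proves both statements. ∎
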